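# When Real Eigenvalues Decide Global Exponential Stability of Safety Filters for Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study control barrier function (CBF) safety filters for a linear plant with a stabilizing linear nominal controller, one affine constraint, and linear class-$\mathcal K$ functions. Mestres, Mousavi, and Ames proved that the origin is globally exponentially stable (GES) if the active-mode matrix is Hurwitz and its product with the nominal matrix has no negative real eigenvalue. We allow both matrices to be shifted by a multiple of the identity, provided that the nominal modes slower than the shift satisfy a sign condition. Under these weaker hypotheses, in any dimension and for any relative degree, the origin is GES if and only if the active-mode matrix has no nonnegative real eigenvalue. Unstable complex eigenvalues are therefore allowed. When the slow eigenvalues are real and simple, we also find the optimal convergence rate and show that no further sign pattern of their residues can be admitted.

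## I. Introduction

A safety filter enforces a state constraint by replacing a nominal input with the closest input that satisfies a CBF inequality [2], [3]. The resulting loop is safe, but it need not inherit the stability of the nominal design.

For a linear plant and one affine constraint, the loop switches between a nominal mode with matrix $A_0$ and an active mode with matrix $\tilde A$. Mestres, Mousavi, and Ames [1] proved GES when these matrices have a common quadratic Lyapunov function (CQLF). They also showed that a positive real eigenvalue of $\tilde A$ produces unbounded trajectories. They left the intermediate cases open, and reported simulations in which the origin is GES although $\tilde A$ has unstable complex eigenvalues.

Later work expresses the CQLF condition through positive realness for full relative degree [4], extends quadratic certificates to several constraints [5], and characterizes safe stabilizing linear gains [6]. The CQLF requirement is removed for planar systems in [7]. The loop is also a Lur'e system, so the Popov and Zames–Falb criteria [8] apply. These certify a class of nonlinearities that includes the linear map producing $\tilde A$, and hence also require $\tilde A$ to be Hurwitz. Surface Lyapunov functions [9] and copositive multipliers [10] use more information about the nonlinearity and give numerical sufficient conditions. Explicit results for two-zone systems are available in dimensions two and three [11]–[13]. In particular, it is known that in the plane a mode with real stable eigenvalues can overcome an unstable spiral [11], [12].

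In this paper, we identify a class of filters, in every dimension, for which a nonnegative real eigenvalue of $\tilde A$ is the only obstruction to GES. Shifting the frequency axis is an idea of Smith [14], also used in dominance theory [15]. That theory describes bounded solutions when at most two modes are slow. Our argument also proves boundedness, excludes oscillations, and permits any number of slow modes.

We make four contributions. First, we give an exact eigenvalue test under a shifted product condition and a sign condition on the slow modes (Theorem 7 and Corollary 8). It strictly contains the GES theorem of [1], and gives the optimal rate when the slow eigenvalues are as in Corollary 8. Second, we obtain the same test under a convexity condition on an impulse response (Theorem 9), which explains the simulation in [1]. Third, exchanging the two modes gives a boundedness criterion (Corollary 10). Finally, we show that the sign patterns admitted in Corollary 8 are the only ones for which the test is always valid (Proposition 11).

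## II. Background

This section fixes the model and recalls the result that we improve.

*Notation.* We write $D=d/dt$ and $a_+=\max\{a,0\}$. Let $S(s)=\sum_j S_js^j+\hat h(s)$ be rational, where $\hat h$ is strictly proper with causal impulse response $h$. Then
$$S(D)f(t):=\sum_jS_jf^{(j)}(t)+\int_0^\infty h(\tau)f(t-\tau)\,d\tau .$$
The origin is GES *with rate* $\gamma>0$ if there is $M$ such that $\|x(t)\|\le Me^{-\gamma t}\|x(0)\|$ for all solutions and all $t\ge0$.

The following assumption, which is the setting of [1], holds throughout.

**Assumption 1.** The plant is $\dot x=Ax+Bu$, with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. The constraint $c^\top x+d\ge0$ has relative degree $r$, and $d>0$. The nominal input is $-Kx$, and $A_0=A-BK$ is Hurwitz.

Given slopes $\alpha_i>0$, let $\phi(s)=\prod_{i=1}^r(s+\alpha_i)$ and $\delta=\phi(0)d$. For $G\succ0$, the filter minimizes $(u+Kx)^\top G(u+Kx)$ subject to
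$$y:=c^\top\phi(A)x+c^\top A^{r-1}Bu+\delta\ge0 .$$
Define
$$\ell=B^\top(A^\top)^{r-1}c,\qquad b=\frac{BG^{-1}\ell}{\ell^\top G^{-1}\ell},\qquad v^\top=c^\top\phi(A)-\ell^\top K .$$
The closed loop [1, Eq. (5)] is
$$\dot x=A_0x+bw,\qquad w=(-v^\top x-\delta)_+ , \tag{1}$$
and its active-mode matrix is $\tilde A=A_0-bv^\top$. Along solutions, $y=v^\top x+\delta+w$, so
$$w\ge0,\qquad y\ge0,\qquad wy=0. \tag{2}$$
Let $g(t)=v^\top e^{A_0t}b$ for $t\ge0$. The transfer function from $w$ to $y-\delta$ is
$$T(s)=1+v^\top(sI-A_0)^{-1}b=\frac{q(s)}{p(s)}, \tag{3}$$
where $p$ and $q$ are the characteristic polynomials of $A_0$ and $\tilde A$.

**Theorem 1** *(CQLF test [1, Theorem 6]):* The origin of (1) is GES whenever $\tilde A$ is Hurwitz and no eigenvalue of $A_0\tilde A$ is real and negative.

**Problem 1.** Find hypotheses, weaker than those of Theorem 1, under which GES and the convergence rate of (1) can be read from the spectra of $A_0$ and $\tilde A$.

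We will use the frequency-domain form of the product condition, which goes back to [16].

**Lemma 2** *(Shifted product test):* Let $\lambda\in\mathbb R$. The matrix $(A_0+\lambda I)(\tilde A+\lambda I)$ has no eigenvalue in $(-\infty,0]$ if and only if $A_0$ has no eigenvalue with real part $-\lambda$ and $\operatorname{Re}T(-\lambda+i\omega)>0$ for all $\omega\in\mathbb R$.

*Proof.* Put $A_\lambda=A_0+\lambda I$. The product equals $A_\lambda^2-A_\lambda bv^\top$, and it is singular if $A_\lambda$ is. If $A_\lambda$ has eigenvalues $\pm i\omega\neq0$, then $\omega^2I+A_\lambda^2$ has nullity at least two, so $-\omega^2$ is an eigenvalue of the product. If $A_\lambda$ has no imaginary eigenvalue, the matrix determinant lemma gives
$$\frac{\det(\omega^2I+A_\lambda^2-A_\lambda bv^\top)}{\det(\omega^2I+A_\lambda^2)}=1-v^\top(\omega^2I+A_\lambda^2)^{-1}A_\lambda b=\operatorname{Re}T(-\lambda+i\omega).$$
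This function is continuous and tends to $1$ as $|\omega|\to\infty$. Hence it has no zero exactly when it is positive. ∎

Let $\Sigma_\delta$ denote (1) with $\delta\ge0$ regarded as a parameter. Its vector field is Lipschitz in $(x,\delta)$ and has norm at most $\Lambda\|x\|$, where $\Lambda=\|A_0\|+\|b\|\|v\|$. If $x$ solves $\Sigma_\delta$ and $\kappa>0$, then $\kappa x$ solves $\Sigma_{\kappa\delta}$. Define
$$\gamma^*=-\max\Big(\{\operatorname{Re}\mu:\mu\in\operatorname{spec}(A_0)\}\cup\big(\operatorname{spec}(\tilde A)\cap\mathbb R\big)\Big).$$
Thus $\gamma^*>0$ exactly when $\tilde A$ has no eigenvalue in $[0,\infty)$. The next lemma is a version of [1, Proposition 8] for rates.

**Lemma 3** *(Upper bound on the rate):* If the origin of (1) is GES with rate $\gamma$, then $\gamma\le\gamma^*$.

*Proof.* By scaling, the same estimate holds for every $\delta>0$. Letting $\delta\to\infty$ and $\delta\to0$, it also holds for $\dot x=A_0x$ and for $\Sigma_0$. The first system gives $\operatorname{Re}\mu\le-\gamma$ for $\mu\in\operatorname{spec}(A_0)$. Now let $\tilde Ax_0=\sigma x_0$ with $\sigma$ real and $x_0\neq0$, and choose the sign of $x_0$ so that $v^\top x_0\le0$. Then $e^{\sigma t}x_0$ solves $\Sigma_0$, so $\sigma\le-\gamma$. ∎

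## III. Solutions on the Negative Half-Line

In this section we reduce GES to the absence of certain solutions on $(-\infty,0]$, and then rule those solutions out.

**Lemma 4** *(Reduction to backward solutions):* Let $\gamma>0$ be such that $A_0+\gamma I$ is Hurwitz. Suppose that, for every $\delta\ge0$, the only solution of $\Sigma_\delta$ satisfying
$$\|x(t)\|\le e^{-\gamma t}\quad\text{for all }t\le0 \tag{4}$$
is zero. Then every $\Sigma_\delta$ is GES with rate $\gamma$, with $M$ independent of $\delta$.

*Proof.* We claim that there is $\tau>0$ such that all solutions of all $\Sigma_\delta$ satisfy
$$\|x(0)\|\le\tfrac12\max_{t\in[-\tau,0]}e^{\gamma t}\|x(t)\| .$$
Otherwise, after scaling, there are solutions $x_j$ of $\Sigma_{\delta_j}$ with $\|x_j(t)\|\le e^{-\gamma t}$ on $[-j,0]$ and $\|x_j(0)\|>1/2$. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly, with $\delta_j\to\delta\in[0,\infty]$. The limit is nonzero and satisfies (4). If $\delta<\infty$, it solves $\Sigma_\delta$, contrary to the hypothesis. If $\delta=\infty$, it solves $\dot x=A_0x$, which is impossible because $A_0+\gamma I$ is Hurwitz.

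For any solution, let $M_j$ be the maximum of $e^{\gamma t}\|x(t)\|$ on $[j\tau,(j+1)\tau]$. The claim and time invariance give $M_j\le\frac12\max\{M_{j-1},M_j\}$ for $j\geq1$. Hence $M_j\le M_0\le e^{(\Lambda+\gamma)\tau}\|x(0)\|$. ∎

The next lemma turns positivity on the real axis into positivity in time. Its proof is the computation behind the Post–Widder inversion formula [17].

**Lemma 5** *(Comparison functions):* Let $S$ be a real rational function with all poles in $\operatorname{Re}s<-\epsilon$. Suppose that $S>0$ on $[-\epsilon,\infty)$ and that $S(s)/s^k\to1$ as $s\to\infty$, for some integer $k\ge0$. Let $\chi_N(t)=t_+^Ne^{-\epsilon t}$. Then, for all sufficiently large $N$, we have $S(D)\chi_N(t)>0$ for every $t>0$.

*Proof.* Since $S(D)(e^{-\epsilon t}f)=e^{-\epsilon t}S(D-\epsilon)f$, we may take $\epsilon=0$. Write $S=\sum_{j\le k}S_js^j+\hat h$, with $h$ integrable. For $t>0$ and $\sigma=N/t$,
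$$\frac{S(D)\chi_N(t)}{t^N}=\sum_{j\le k}S_j\sigma^j\prod_{i=0}^{j-1}\Big(1-\frac iN\Big)+\int_0^\infty h(\tau)\Big(1-\frac{\sigma\tau}N\Big)_+^Nd\tau .$$
The functions $(1-a/N)_+^N$ converge to $e^{-a}$ uniformly on $a\ge0$. The right-hand side is therefore $S(\sigma)+o(1)(1+\sigma^k)$ as $N\to\infty$, uniformly in $\sigma>0$. The result follows because $\inf_{\sigma\ge0}S(\sigma)/(1+\sigma^k)>0$. ∎

We now come to the key step. We smooth the correction $w$ with a positive filter and show that the result cannot be touched from below by a multiple of $\chi_N$. This gives a bound on a logarithmic derivative, of the type introduced by Li and Yau for the heat equation [18].

**Proposition 6** *(Absence of backward solutions):* Let $\psi(s)=(s+a_1)(s+a_2)$, with $a_1,a_2$ real, and let $0<\gamma<\min\{\gamma^*,a_1,a_2\}$. Suppose that one of the following holds.

(H1) There is $\lambda\ge\max\{a_1,a_2\}$ such that, for every nonnegative $f\in C_c^\infty(\mathbb R)$,
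$$Q(f):=\int_{\mathbb R}e^{2\lambda t}\,\big(\psi(D)f\big)\,\big(T(D)\psi(D)f\big)\,dt\ge0 .$$

(H2) $\psi(D)g(t)\ge0$ for all $t>0$.

Then, for every $\delta\ge0$, the only solution of $\Sigma_\delta$ satisfying (4) is zero.

*Proof.* Fix $\epsilon$ with $\gamma<\epsilon<\min\{\gamma^*,a_1,a_2\}$. By (3), $T$ is positive on $[-\epsilon,\infty)$ and its poles lie in $\operatorname{Re}s<-\epsilon$. Under (H1), put
$$\psi^\sharp(s)=\psi(-s-2\lambda)=(s+2\lambda-a_1)(s+2\lambda-a_2),$$
which is also positive on $[-\epsilon,\infty)$. Choose $N\ge5$ so that the conclusion of Lemma 5 holds for $\psi$ and $\psi T$, and under (H1) also for $\psi^\sharp\psi T$.

*Step 1: smoothing.* Suppose that $x$ is a nonzero solution satisfying (4). Then $w=O(e^{-\gamma t})$ on $(-\infty,0]$. Since $A_0+\gamma I$ is Hurwitz,
$$x(t)=\int_{-\infty}^te^{A_0(t-\tau)}b\,w(\tau)\,d\tau,\qquad y=T(D)w+\delta .$$
By uniqueness of solutions, $x$ never vanishes. Thus $w$ is not identically zero on any half-line $(-\infty,t]$.

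Let $\zeta=(1/\psi)(D)w$. The impulse response of $1/\psi$ is positive for $t>0$, so $\zeta>0$. Moreover, $\zeta\in C^2$ and $\psi(D)\zeta=w$, and $\zeta,\dot\zeta,\ddot\zeta$ are $O(e^{-\gamma t})$.

*Step 2: touching.* Fix $t_1<0$ and let $\chi(t)=\chi_N(t-t_1)$. We claim that
$$\frac{\dot\zeta(t)}{\zeta(t)}<\frac{N}{t-t_1}-\epsilon\qquad\text{for }t\in(t_1,0]. \tag{5}$$
The right-hand side is $\dot\chi/\chi$, and the inequality holds near $t_1$. Suppose that it first fails at $t_0$. Then $\zeta/\chi$ is strictly decreasing on $(t_1,t_0]$ and has zero derivative at $t_0$. Put $\kappa=\zeta(t_0)/\chi(t_0)>0$ and $z=\zeta-\kappa\chi$. We have
$$z>0\ \text{ on }(-\infty,t_0),\qquad z(t_0)=\dot z(t_0)=0, \tag{6}$$
and
$$w=\psi(D)z+\kappa\psi(D)\chi,\qquad y=T(D)\psi(D)z+y^*, \tag{7}$$
where $y^*=\kappa\,(\psi T)(D)\chi+\delta$ is of class $C^2$.

*Step 3: contradiction under (H1).* Let
$$J=\int_{-\infty}^{t_0}e^{2\lambda t}\,\big(\psi(D)z\big)\,y\,dt,$$
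which converges because $\gamma<\lambda$. By (2) and (7), $(\psi(D)z)y=-\kappa(\psi(D)\chi)y\le0$. Hence $J\le0$.

Let $f$ equal $z$ on $(-\infty,t_0]$ and zero afterwards. By (6), $f$ is nonnegative and $C^1$, with locally Lipschitz derivative. Insert the second identity of (7) into $J$, and integrate the term containing $y^*$ by parts twice. The boundary terms vanish at $t_0$ by (6), and at $-\infty$ by the growth bounds. Since $T(D)$ is causal,
$$J=Q(f)+\int_{-\infty}^{t_0}e^{2\lambda t}\,z\,\Big[\kappa\,(\psi^\sharp\psi T)(D)\chi+\psi^\sharp(0)\delta\Big]dt .$$
The last integral is strictly positive by the choice of $N$.

To see that $Q(f)\ge0$, cut $f$ off near $-\infty$ and mollify. This gives nonnegative $f_j\in C_c^\infty$, supported in $(-\infty,t_0+1]$, such that $\psi(D)f_j\to\psi(D)f$ almost everywhere and $|\psi(D)f_j|\le Ce^{-\gamma t}$. Since $e^{\gamma t}g(t)$ is integrable, $T(D)\psi(D)f_j$ also converges almost everywhere and obeys a bound of the same form. Dominated convergence gives $Q(f)=\lim Q(f_j)\ge0$. Thus $J>0$, a contradiction.

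*Step 4: contradiction under (H2).* By (6), $\ddot z(t_0)\ge0$. Evaluate (7) at $t_0$, and integrate the convolution with $g$ by parts using (6):
$$w(t_0)=\ddot z(t_0)+\kappa\,\psi(D)\chi(t_0)>0,$$
$$y(t_0)=\ddot z(t_0)+\int_0^\infty\big(\psi(D)g\big)(\tau)\,z(t_0-\tau)\,d\tau+y^*(t_0)>0 .$$
This contradicts (2).

*Step 5: conclusion.* We have proved (5) for every $t_1<0$, with $N$ independent of $t_1$. Letting $t_1\to-\infty$ gives $\dot\zeta\le-\epsilon\zeta$. Hence $\zeta(t)\ge\zeta(0)e^{-\epsilon t}$ for $t\le0$. Since $\epsilon>\gamma$, this contradicts $\zeta=O(e^{-\gamma t})$. ∎

## IV. Stability of the Origin

### A. Global Exponential Stability

Given $\lambda>0$, call an eigenvalue *slow* if its real part exceeds $-\lambda$. Let $A_\lambda=A_0+\lambda I$, and let $\Pi$ be the spectral projector of $A_0$ associated with its slow eigenvalues. The following is our main result.

**Theorem 7** *(GES):* Suppose that, for some $\lambda>0$:

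1. $(A_0+\lambda I)(\tilde A+\lambda I)$ has no eigenvalue in $(-\infty,0]$;
2. there are $\rho_1,\rho_2\in[0,\lambda)$ such that, for all $t\in\mathbb R$,
$$k(t):=v^\top(A_\lambda^2-\rho_1^2I)(A_\lambda^2-\rho_2^2I)\cosh(tA_\lambda)\,\Pi b\ge0 .$$

Then the origin of (1) is GES if and only if $\tilde A$ has no eigenvalue in $[0,\infty)$. In that case, it is GES with every positive rate $\gamma<\min\{\gamma^*,\lambda-\rho_1,\lambda-\rho_2\}$.

*Proof.* Necessity follows from Lemma 3. By Lemma 4 and Proposition 6, it remains to verify (H1) with $a_i=\lambda-\rho_i$.

Let $f\in C_c^\infty$ be nonnegative. Put $F=e^{\lambda t}f$ and
$$U=e^{\lambda t}\psi(D)f=(D-\rho_1)(D-\rho_2)F .$$
Then $Q(f)=\int U\,(U+g_\lambda*U)\,dt$, where $g_\lambda(t)=v^\top e^{A_\lambda t}b$ for $t>0$ and $g_\lambda(t)=0$ for $t<0$.

Write $g_\lambda=g^\circ+E$, where $E(t)=v^\top e^{A_\lambda t}\Pi b$ for all $t\in\mathbb R$. Thus
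$$g^\circ(t)=\begin{cases}v^\top e^{A_\lambda t}(I-\Pi)b,&t>0,\\ -v^\top e^{A_\lambda t}\Pi b,&t<0.\end{cases}$$
By Lemma 2, $A_\lambda$ has no imaginary eigenvalue. Hence $g^\circ$ is integrable, with Fourier transform $v^\top(i\omega I-A_\lambda)^{-1}b$. Plancherel's theorem gives
$$Q(f)=\frac1{2\pi}\int\operatorname{Re}T(-\lambda+i\omega)\,|\hat U(\omega)|^2d\omega+\iint U(t)E(t-\tau)U(\tau)\,d\tau\,dt .$$
The first term is nonnegative by Lemma 2. Integrating by parts twice in each variable turns the second into
$$\iint F(t)\,\big[(D^2-\rho_1^2)(D^2-\rho_2^2)E\big](t-\tau)\,F(\tau)\,d\tau\,dt .$$
Only the even part of the kernel contributes, and that part is $k$. Since $F\ge0$ and $k\ge0$, we conclude that $Q(f)\ge0$. ∎

When the slow eigenvalues are real, condition 2 can be verified by inspecting finitely many signs. The residue of $T$ at a simple eigenvalue $\mu_j$ of $A_0$ is
$$R_j=q(\mu_j)/p'(\mu_j).$$

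**Corollary 8** *(Eigenvalue test and optimal rate):* Suppose that condition 1 of Theorem 7 holds for some $\lambda>0$ and that all slow eigenvalues of $A_0$ are real. Suppose also that either

(a) there are at most two of them, counted with multiplicity, or

(b) they are simple and, when they are listed in decreasing order, no positive residue lies between two negative residues.

Then the origin is GES if and only if $\tilde A$ has no eigenvalue in $[0,\infty)$. If it is GES and $A_0$ has at least one slow eigenvalue, the supremum of the rates is exactly $\gamma^*$.

*Proof.* If there is no slow eigenvalue, then $\Pi=0$ and $k=0$. Otherwise, put $\sigma_j=\mu_j+\lambda\in(0,\lambda)$ for each slow eigenvalue $\mu_j$.

In case (a), take the $\sigma_j$ as $\rho_1,\rho_2$, repeating the value if there is only one. The Cayley–Hamilton theorem on the range of $\Pi$ gives $k=0$.

In case (b),
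$$k(t)=\sum_jR_j(\sigma_j^2-\rho_1^2)(\sigma_j^2-\rho_2^2)\cosh(\sigma_jt).$$
Let $\rho_1$ and $\rho_2$ be the smallest and the largest $\sigma_j$ with $R_j<0$, or take both to be zero if no residue is negative. Then every term is nonnegative.

In both cases, each $\lambda-\rho_i$ equals $\lambda$ or some $-\mu_j$, and is therefore at least $\gamma^*$. Theorem 7 and Lemma 3 finish the proof. ∎

**Remark 1.** Under the hypotheses of Theorem 1, condition 1 holds at $\lambda=0$, and hence for small $\lambda>0$. For such $\lambda$ there is no slow eigenvalue, so Theorem 1 is a special case of Corollary 8. At the other extreme, condition 1 always holds for large $\lambda$, because the product divided by $\lambda^2$ tends to $I$. If the whole spectrum of $A_0$ is real and simple, it therefore suffices to check the signs of the residues.

The second alternative in Proposition 6 gives a test with no shift. It is convenient when $A_0$ has nonreal eigenvalues.

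**Theorem 9** *(Impulse-response test):* Suppose that $(D+a_1)(D+a_2)g\ge0$ on $(0,\infty)$ for some $a_1,a_2>0$. This holds, in particular, if $e^{at}g(t)$ is convex for some $a>0$. Then the origin is GES if and only if $\tilde A$ has no eigenvalue in $[0,\infty)$. In that case, it is GES with every positive rate $\gamma<\min\{\gamma^*,a_1,a_2\}$.

*Proof.* Combine Lemmas 3 and 4 with Proposition 6 under (H2). ∎

If the slow eigenvalues of $\tilde A$ are real, rather than those of $A_0$, we obtain boundedness.

**Corollary 10** *(Bounded trajectories):* Suppose that $\tilde A$ is Hurwitz and that the hypotheses of Corollary 8 hold with $(A_0,\tilde A,T)$ replaced by $(\tilde A,A_0,1/T)$. Then every trajectory of (1) is bounded.

*Proof.* The system $\Sigma_0$ can be written as $\dot x=\tilde Ax+b(v^\top x)_+$. This has the form (1) with zero offset, with $(A_0,v)$ replaced by $(\tilde A,-v)$, and with the Hurwitz matrix $A_0$ as active mode. The preceding proofs use only this form, and Lemma 4 includes $\delta=0$. Hence $\Sigma_0$ is GES.

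Choose $\tau$ such that the time-$\tau$ flow of $\Sigma_0$ at least halves the norm. The vector fields of $\Sigma_\delta$ and $\Sigma_0$ differ by at most $\|b\|\delta$. Grönwall's inequality then gives $\|x(t+\tau)\|\le\frac12\|x(t)\|+C\delta$ along $\Sigma_\delta$, for a constant $C$. ∎

### B. Sharpness

We now show that the eigenvalue test fails for every sign pattern excluded in Corollary 8(b).

We first note which polynomials can occur. Let $p$ be monic and Hurwitz of degree $n$, and let $q=(s+\alpha)q_0$, with $\alpha>0$ and $q_0$ monic of degree $n-1$. Take a chain of $n$ integrators, let $c$ list the coefficients of $q_0$, and let $K$ list those of $p-s^n$. The resulting filter with slope $\alpha$ has $m=r=1$ and $T=q/p$.

**Proposition 11** *(Excluded sign patterns):* Consider a sequence of $n$ signs in which some $+$ lies between two $-$. There is a filter with $m=r=1$ such that:

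- $A_0$ has $n$ simple real eigenvalues, whose residues have these signs;
- $\tilde A$ has no eigenvalue in $[0,\infty)$;
- the origin is not GES.

*Proof.* By the proof of Lemma 3, it suffices to find an unbounded solution of $\Sigma_0$.

*The case $n=3$.* Take
$$p=(s+2)(s+3)(s+4),\qquad q=(s+1)\big((s-2)^2+1\big).$$
The residues are $-17/2$, $52$, and $-111/2$. We follow rays in the switching plane, as in the invariant-cone method of [13].

Since $p$ and $q$ are coprime, we may identify $x$ with the polynomial $\nu(s)=v^\top\operatorname{adj}(sI-A_0)x$. Its $s^2$ coefficient is $\eta=v^\top x$. The Laplace transform of $\eta$ is $\nu/p$ under the nominal flow and $\nu/q$ under the active flow. In either mode, $\nu(\mu)$ is multiplied by $e^{\mu t}$ at each eigenvalue $\mu$ of that mode.

Start from $\nu=\beta(s+3-\kappa)$, with $\beta>0$ and $\kappa\in[2,3]$. The nominal flow gives
$$\eta(t)=\beta e^{-3t}\big(\sinh t-\kappa(\cosh t-1)\big).$$
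This is positive until the time $\tau$ with $e^\tau=(\kappa+1)/(\kappa-1)\le3$. Evaluating at $s=-2,-3,-4$ shows that the state is then $-\beta'(s+3+\kappa)$, where $\beta'=\beta e^{-3\tau}\ge\beta/27$.

Restart the clock. The active flow gives $\eta(t)=-\beta'e^{2t}W(t)$, where
$$W(t)=\sin t+\frac{\kappa+2}{10}\big(e^{-3t}-\cos t+3\sin t\big).$$
The second term equals $(\kappa+2)\int_0^t\sin(t-u)e^{-3u}du$, so $W>0$ on $(0,\pi]$. Also $W(5\pi/4)<0$, and
$$\dot W\le-\frac{3(\kappa+2)}{10\sqrt2}\quad\text{on }[\pi,5\pi/4].$$
The active arc therefore ends transversally at a time $\tau'\in(\pi,5\pi/4)$, in a state $\beta''(s+3-\kappa'')$ with
$$\beta''=\beta'e^{2\tau'}|\dot W(\tau')|\ge100(\kappa+2)\beta'>14\beta .$$
Evaluating at $s=-1$ gives $\beta''(\kappa''-2)=\beta'(\kappa+2)e^{-\tau'}$, so $\kappa''\in(2,3)$. The cycle repeats indefinitely, and the solution is unbounded.

*The general case.* Assign a subsequence $-,+,-$ of the given signs to the eigenvalues $-2,-3,-4$. Append $n-3$ states with dynamics $\dot x'=A'x'+\mathbf 1w$. Here $A'$ is diagonal, with distinct negative entries outside $\{-1,-2,-3,-4\}$, placed in the order required by the remaining signs. Let $v'$ list those signs, and replace $v^\top x$ by $v^\top x+\varepsilon v'^\top x'$. For $\varepsilon>0$, the residues have the prescribed signs.

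At $\varepsilon=0$, one cycle increases $\|x'\|$ by at most $L\beta$, for some $L>0$ independent of $\kappa\in[2,3]$. Consider the cone
$$\mathcal S=\{\beta>0,\ \kappa\in[2,3],\ \|x'\|\le L\beta\}$$
in the hyperplane $v^\top x=0$. Its compact slice $\beta=1$ returns transversally, in bounded time, to the relative interior of $\mathcal S$ with $\beta''>14$. By continuous dependence, for small $\varepsilon>0$ the slice still returns to $\mathcal S$ with $\beta''\ge2$. By homogeneity, there is an unbounded solution.

For small $\varepsilon$, the new active polynomial has a real root near $-1$ and no root in $[0,\infty)$. The new transfer function is therefore that of a filter constructed as above. All residues are nonzero, so both realizations are minimal and hence similar. ∎

**Remark 2.** The slow eigenvalues in Corollary 8(a) cannot be allowed to be nonreal. Take $p=(s+\alpha)((s+1)^2+1)$ and $q=(s+\alpha)((s-2)^2+1)$. By Lemma 2, condition 1 holds if $\lambda$ is large and $\alpha>\lambda$, and there are then exactly two slow eigenvalues. However, $\Sigma_0$ has a solution along which $\eta$ alternates between multiples of $e^{-t}\sin t$ and $-e^{2t}\sin t$. This solution grows by the factor $e^{\pi}$ in each cycle.

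## V. Examples

We first consider the three-state system of [1, Fig. 2, top], for which GES was observed in simulation. Its data give, after rounding,
$$\operatorname{spec}(A_0)=\{-0.916,\ -1.824\pm0.815i\},\qquad\operatorname{spec}(\tilde A)=\{-5,\ 0.394\pm1.256i\},$$
$$g(t)=9.02\,e^{-0.916t}-22.62\,e^{-1.824t}\sin(0.815t+0.427).$$
Let $-a$ be the real part of the nonreal eigenvalues of $A_0$. Then
$$\frac{d^2}{dt^2}\big(e^{at}g(t)\big)=7.45\,e^{0.908t}+15.02\sin(0.815t+0.427).$$
Both terms are positive for $0\le t\le3$, and the first exceeds $100$ for $t\ge3$. These margins are far larger than the rounding errors. By Theorem 9 and Lemma 3, the origin is GES and the supremum of the rates is $\gamma^*\approx0.916$, the nominal decay rate.

Next, consider the triple integrator with $c=(5,-4,1)^\top$, $K=(24,26,9)$, and slope $\alpha$. The nominal eigenvalues are $-2,-3,-4$, and the active eigenvalues are $-\alpha$ and $2\pm i$. The residues are
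$$\tfrac{17}2(\alpha-2),\qquad-26(\alpha-3),\qquad\tfrac{37}2(\alpha-4).$$
By Corollary 8(b) and Remark 1, the origin is GES for every $\alpha\ge2$, with any rate below $2$. By the proof of Proposition 11, it is not GES for $\alpha=1$. Neither Theorem 1 nor the Popov or Zames–Falb criteria apply for any $\alpha$, because $\tilde A$ is unstable.

This behavior is robust and occurs in every dimension $n\ge3$. Take $\alpha=5$ and fix $\lambda>4$ satisfying condition 1. Multiply $p$ and $q$ by a common monic factor whose roots lie in $\operatorname{Re}s<-\lambda$, which leaves $T$ unchanged. The hypotheses of Corollary 8(b), the absence of eigenvalues of $\tilde A$ in $[0,\infty)$, and the instability of $\tilde A$ all persist under small perturbations of $(A,B,c,K)$.

## VI. Conclusions

For one affine constraint, we have shown that under a shifted product condition and a sign condition on the slow nominal modes, GES is equivalent to the absence of nonnegative real eigenvalues of the active mode. The same equivalence holds under a convexity condition on the impulse response. For simple real slow eigenvalues, we determined exactly which residue sign patterns guarantee the equivalence, and we computed the optimal rate for those patterns. The results do not decide GES for every filter, and the constant $M$ comes from a compactness argument. Explicit overshoot bounds and an extension to several constraints remain open.

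## References

[1] P. Mestres, S. S. Mousavi, and A. D. Ames, "Dynamical properties of safety filters for linear systems and affine control barrier functions," arXiv:2603.17401, 2026.

[2] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Automat. Control*, vol. 62, 2017.

[3] W. Xiao and C. Belta, "High-order control barrier functions," *IEEE Trans. Automat. Control*, vol. 67, 2022.

[4] F. Lawan, J. Carrasco, and L. Su, "Safe stabilising full-order affine control barrier functions for linear systems (extended)," arXiv:2609.12990, 2026.

[5] S. S. Mousavi, P. Mestres, and A. D. Ames, "Stability analysis in multi-constraint safety filters for linear systems," arXiv:2606.15942, 2026.

[6] P. Mestres, S. S. Mousavi, P. Ong, and A. D. Ames, "Safe stabilizing linear feedback: Necessary and sufficient conditions, optimality, and margins," arXiv:2607.21794, 2026.

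[7] A. K. Kiss, P. Mestres, A. Bartfai, S. S. Mousavi, and A. D. Ames, "Regions of attraction of CBF-based safety filters for stable planar linear systems," arXiv:2610.21221, 2026.

[8] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, vol. 6, 1968.

[9] J. M. Gonçalves, A. Megretski, and M. A. Dahleh, "Global analysis of piecewise linear systems using impact maps and surface Lyapunov functions," *IEEE Trans. Automat. Control*, vol. 48, 2003.

[10] Y. Ebihara, H. Waki, V. Magron, N. H. A. Mai, D. Peaucelle, and S. Tarbouriech, "Stability analysis of recurrent neural networks by IQC with copositive multipliers," arXiv:2202.04592, 2022.

[11] E. Freire, E. Ponce, F. Rodrigo, and F. Torres, "Bifurcation sets of continuous piecewise linear systems with two zones," *Int. J. Bifurcation Chaos*, vol. 8, 1998.

[12] W. P. M. H. Heemels and A. A. Stoorvogel, "Positive stabilizability of a linear continuous-time system," technical report, Eindhoven University of Technology, 1998.

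[13] V. Carmona, E. Freire, E. Ponce, and F. Torres, "The continuous matching of two stable linear systems can be unstable," *Discrete Contin. Dyn. Syst.*, vol. 16, 2006.

[14] R. A. Smith, "Existence of periodic orbits of autonomous ordinary differential equations," *Proc. Roy. Soc. Edinburgh Sect. A*, vol. 85, 1980.

[15] F. A. Miranda-Villatoro, F. Forni, and R. Sepulchre, "Analysis of Lur'e dominant systems in the frequency domain," *Automatica*, vol. 98, 2018.

[16] R. N. Shorten and K. S. Narendra, "On common quadratic Lyapunov functions for pairs of stable LTI systems whose system matrices are in companion form," *IEEE Trans. Automat. Control*, vol. 48, 2003.

[17] D. V. Widder, *The Laplace Transform*. Princeton University Press, 1941.

[18] P. Li and S.-T. Yau, "On the parabolic kernel of the Schrödinger operator," *Acta Math.*, vol. 156, 1986.
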